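# Majority Examples Buy Training Time: Large Margin Learning with a Noisy Minority and a Nearly Clean Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that surplus majority examples in an imbalanced training set can be exchanged for computation. Suppose that the data lie in the unit ball of $\mathbb R^d$, and that some hyperplane classifies all but a fraction $\eta$ of the majority class with margin $\gamma$. Its errors on the minority class may be arbitrary. For $\eta$ below a fixed power of $\gamma\epsilon/2$, we construct a union of halfspaces with false positive rate at most $\eta^{0.99}$ that matches the hyperplane's minority margin error up to a factor $1.01$ and an additive $\epsilon$. The algorithm uses $\tilde O(1/\gamma^2\epsilon^2)$ minority examples, $O(1/\eta)$ majority examples, and time

$$\mathrm{poly}(d,1/\eta)\cdot\exp O\!\left(\frac{(\ln\ln(1/\eta))^2}{\gamma^2\ln(1/\eta)}\right).$$

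For a majority class without margin errors and fixed accuracy this gives time $\mathrm{poly}(d)\,e^{\tilde O(1/\gamma)}$. Earlier methods with a polynomial minority sample have exponent $\tilde O(1/\gamma^2)$. We also show that order $1/\gamma^2$ minority examples remain necessary in high dimension. For statistical query algorithms at sufficiently high constant accuracy, surplus minority examples give no comparable saving.

**Keywords:** computational learning theory, large margin, imbalanced datasets, unequal loss, reliable learning, log-concave sampling

## 1 Introduction

Karakoulas and Shawe-Taylor [12] asked how a large margin classifier should be optimised when the positive class is rare and costly to miss. For separable data they moved the threshold of the maximal margin hyperplane, and later work has refined the choice of uneven margins [6]. For data that are not separable they referred to minimisation of the empirical loss. That step is computationally difficult, and it is the subject of this paper.

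Imbalance is usually regarded as a handicap, and in some statistical models the surplus majority examples may as well be discarded [5]. It does, however, give the problem a useful structure. If the minority has prevalence $p\le1/2$, any classifier that errs less often than the always-negative rule has false positive rate at most $2p$. Relative to such a classifier the majority class is plentiful and nearly clean, while the minority is scarce and may be very noisy. We show that this structure shortens training.

The limiting case of a perfectly clean class is reliable learning [10]. Two families of distribution-free methods can be adapted to it. The first searches over hyperplanes determined by a few examples or directions [3, 7]. The second uses one-sided polynomial approximations [11, 13]. Table 1 compares them with our result. Shalev-Shwartz, Shamir and Tromer [18] studied how more data can speed up training, including for margin classifiers. Their method, like the second family, enlarges the sample from both classes, which an imbalanced problem does not allow.

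| Method | Minority examples | Majority examples | Time |
|---|---|---|---|
| Search [3, 7] | $\mathrm{poly}(1/\gamma)$ | $\mathrm{poly}(1/\gamma)$ | $e^{\tilde O(1/\gamma^2)}$ |
| Polynomials [11, 13] | $e^{\tilde O(1/\sqrt\gamma)}$ | $e^{\tilde O(1/\sqrt\gamma)}$ | $e^{\tilde O(1/\sqrt\gamma)}$ |
| Corollary 3.2 | $\tilde O(1/\gamma^2)$ | $e^{\tilde O(1/\gamma)}$ | $e^{\tilde O(1/\gamma)}$ |

Table 1: Clean majority, arbitrary minority noise and fixed accuracy. Factors polynomial in $d$ are omitted.

The closest earlier work is that of Patel and Vempala [16], who learn polyhedra with inverse polynomial margin in time $e^{\tilde O(\sqrt d)}$. They sample a halfspace consistent with many examples of one class and a few guessed examples of the other, and bound the number of guesses by a volume argument. We use this idea, whose unequal form of halving goes back to [9].

On its own it gains nothing in high dimension. With $m$ examples of the plentiful class it needs about $d/\ln m$ guesses. A random projection that preserves the margin of those examples has $d\approx\ln m/\gamma^2$, so the count returns to $1/\gamma^2$.

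Our new ingredient is a second move that requires no guess. It widens the sampling distribution in one direction. Growing a subspace from examples is familiar from [2]. What we prove is a dichotomy: each useful minority example supplies either a very informative guess or a good direction in which to widen. The proof uses a potential that integrates over the widened directions and maximises over all the others.

In short, for a nearly clean majority, $m$ majority examples divide the exponent $1/\gamma^2$ by almost $\ln m$, and the minority sample does not grow with $m$.

## 2 Background to the Result

Examples lie in the unit ball of $\mathbb R^d$. Positive (minority) and negative (majority) examples are drawn independently from arbitrary distributions $P_+$ and $P_-$. Running times count arithmetic operations.

**Definition 2.1** *For a classifier $h$ let $\mathrm{FN}(h)=P_+\{h=-1\}$ and $\mathrm{FP}(h)=P_-\{h=1\}$. A hyperplane is a function $f(x)=w\cdot x-\theta$ with $\|w\|\le1$ and $|\theta|\le1$. Its margin errors are $\mathrm{FN}_\gamma(f)=P_+\{f<\gamma\}$ and $\mathrm{FP}_\gamma(f)=P_-\{f>-\gamma\}$. We set*
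$$\mathrm{OPT}(\gamma,\eta)=\inf\{\mathrm{FN}_\gamma(f):\mathrm{FP}_\gamma(f)\le\eta\}.$$

**Definition 2.2** *When positives have prevalence $p$ and a false negative costs $\beta$, the loss is $\mathrm{loss}^\beta(h)=\beta p\,\mathrm{FN}(h)+(1-p)\mathrm{FP}(h)$. The margin loss $\mathrm{loss}^\beta_\gamma(f)$ is defined in the same way from the margin errors.*

We quote four standard results in the forms that we need.

**Theorem 2.3**

1. *[17] For convex $Q$, the probability $\mathcal N(\mu,\Sigma)(Q)$ is a log-concave function of $\mu$.*
2. *[14] Let $Q\subseteq\mathbb R^D$ be an intersection of $s$ halfspaces containing a ball of radius $1/R$ whose centre has norm at most $R$. Take a Gaussian with mean of norm at most $R$ and covariance eigenvalues in $[R^{-2},R^2]$. Its conditional law on $Q$ can be sampled to total variation error $\zeta$ in time $\mathrm{poly}(D,s,R,1/\zeta)$.*
3. *[1] Given $s\ge2$ vectors of norm at most $1$, a Gaussian random projection to $O(\gamma^{-2}\ln s)$ dimensions preserves all their inner products and squared norms to within $\gamma/4$, with probability at least $0.99$.*
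4. *[4] With probability at least $0.99$ over $m\ge2$ independent draws from a distribution on $\mathbb R^D$, every halfspace containing none of them has probability $O(D\ln m/m)$.*

## 3 Unequal Sample Sizes

We state the main result and two consequences, and then develop the potential. The proof of the theorem is completed in Section 4.

**Theorem 3.1** *Fix $\alpha,\kappa\in(0,1)$. There are a constant $C\ge2$ and a randomised algorithm such that the following holds for all $P_+,P_-$, all $\gamma,\epsilon\in(0,1]$ and all $0<\eta\le(\gamma\epsilon/2)^C$. The algorithm draws at most $C\gamma^{-2}\epsilon^{-2}\ln(2/\gamma\epsilon)$ positive examples and at most $1/\eta$ negative examples. It runs in time*
$$\mathrm{poly}(d,1/\eta)\cdot\exp\left(\frac{C(\ln\ln(1/\eta))^2}{\gamma^2\ln(1/\eta)}\right).\tag{1}$$
*With probability at least $0.9$ it outputs a union of halfspaces $h$ with*
$$\mathrm{FN}(h)\le(1+\alpha)\,\mathrm{OPT}(\gamma,\eta)+\epsilon,\qquad \mathrm{FP}(h)\le\eta^{1-\kappa}.$$

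If $u=\ln(1/\eta)$ is at least $\gamma^{-1}\ln(2/\gamma)$, then $u/\ln u=\Omega(1/\gamma)$ and the exponent in (1) is $O(u)$. Training then takes time polynomial in $d$ and $1/\eta$.

**Corollary 3.2** *For fixed $\alpha$, one can obtain $\mathrm{FP}(h)\le\epsilon$ and $\mathrm{FN}(h)\le(1+\alpha)\mathrm{OPT}(\gamma,0)+\epsilon$, with probability at least $0.9$, from $\tilde O(\gamma^{-2}\epsilon^{-2})$ positive examples. The time and the number of negative examples are at most $\mathrm{poly}(d/\epsilon)\,(2/\gamma)^{O(1/\gamma)}$.*

**Proof**: Take $\kappa=1/2$ and $\eta=\min\{(\gamma\epsilon/2)^C,(\gamma/2)^{1/\gamma}\}$, and use $\mathrm{OPT}(\gamma,\eta)\le\mathrm{OPT}(\gamma,0)$. ∎

**Corollary 3.3** *Suppose that $2p\le(\gamma\epsilon/2)^C$, and run the algorithm with $\eta=2p$. With probability at least $0.9$, for every hyperplane $f$ with $\mathrm{loss}^1_\gamma(f)\le p$ and every $\beta\ge2p^{-\kappa}/\epsilon$,*
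$$\mathrm{loss}^\beta(h)\le(1+\alpha)\,\mathrm{loss}^\beta_\gamma(f)+2\epsilon\beta p .$$

**Proof**: Such an $f$ has $\mathrm{FP}_\gamma(f)\le2p$, so $\mathrm{OPT}(\gamma,\eta)\le\mathrm{FN}_\gamma(f)$. Also $\mathrm{FP}(h)\le(2p)^{1-\kappa}\le\epsilon\beta p$. ∎

Here $\beta p$ is the loss of the always-negative rule, so the additive term is on the natural scale.

We now fix a training set in the unit ball of $\mathbb R^D$, with $m\ge2$ negative points and at most $m$ positive points. We assume that some $w^*$ with $\|w^*\|\le1$ has $w^*\cdot x\le-\gamma$ for every negative point. A positive point is *clean* if $w^*\cdot x\ge\gamma$.

Put $\ell=\ln(8m)$ and $\Lambda=\ln\ell$. Let $L$ be a parameter with
$$200\Lambda/\alpha\le L\le\ell,\tag{2}$$
and set
$$M=\frac{2\ell}{\gamma^2},\qquad K=\frac{2000M\Lambda}{\alpha L}.$$
It follows that
$$\Lambda\ge1,\qquad L\ge200,\qquad 4000\Lambda\le K\le ML/16,\qquad M/K\le\ell.\tag{3}$$

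**Definition 3.4** *A state is a triple $(Q,V,c)$, where $Q$ is a convex set of weight vectors, $V$ is a subspace and $c\in\mathbb R^D$. Write $z_V=\Pi_Vz$ and $z_\perp$ for the projections of $z$ on $V$ and $V^\perp$. For $\nu\in V^\perp$ let*
$$\Gamma_\nu=\mathcal N\big(c_V+\nu,\ M^{-1}I+K^{-1}\Pi_V\big),\qquad F(\nu)=\ln\Gamma_\nu(Q)-\frac K2\|\nu-c_\perp\|^2,$$
*and let $\rho_\nu$ be $\Gamma_\nu$ conditioned on $Q$. A superscript $x$ means that $Q$ is replaced by $Q^x=Q\cap\{w:w\cdot x>0\}$.*

*The state is valid if $Q$ is defined by the constraints $w\cdot x\le0$ for all negative points and $w\cdot x>0$ for some clean positive points.*

In a valid state $Q$ contains the open ball of radius $\gamma$ about $w^*$. The first lemma controls how far a new constraint can change the gradient of $F$.

**Lemma 3.5** *In a valid state $F$ is $K$-strongly concave on $V^\perp$, and*
$$\nabla F(\nu)=M(\mathbb E_{\rho_\nu}w_\perp-\nu)-K(\nu-c_\perp),\qquad \nabla^2F(\nu)=M^2\,\mathrm{Cov}_{\rho_\nu}(w_\perp)-(M+K)I.\tag{4}$$
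*If $x$ is clean and $\rho_\nu\{w\cdot x>0\}=e^{-\lambda}$, then*
$$F^x(\nu)=F(\nu)-\lambda,\qquad\|\nabla F^x(\nu)-\nabla F(\nu)\|\le\sqrt{2M\lambda}.$$

**Proof**: The function $G(\nu)=\ln\Gamma_\nu(Q)$ is concave by Theorem 2.3(1). Differentiating under the integral gives (4), and the formula for $F^x(\nu)$ is immediate.

Let $v\in V^\perp$ be a unit vector and $t>0$. Completing the square and then using concavity,
$$\ln\mathbb E_{\rho_\nu}e^{tv\cdot(w-\nu)}=\frac{t^2}{2M}+G(\nu+tv/M)-G(\nu)\le\frac{t^2}{2M}+tv\cdot(\mathbb E_{\rho_\nu}w-\nu).$$
Since $\rho^x_\nu\le e^\lambda\rho_\nu$, Jensen's inequality gives
$$tv\cdot(\mathbb E_{\rho^x_\nu}w-\mathbb E_{\rho_\nu}w)\le\lambda+\frac{t^2}{2M}.$$
Optimising over $t$ and $v$ shows that the mean of $w_\perp$ moves by at most $\sqrt{2\lambda/M}$. Now apply (4) to $F$ and $F^x$. ∎

The potential of a state, which is used only in the analysis, is
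$$\Phi=\max_{\nu\in V^\perp}F(\nu)+\frac K2\|w^*-c\|^2+\frac K4\|w^*_\perp\|^2+\Lambda\dim V+1 .$$
If $V=\{0\}$ and $c=0$, then $\Phi\le3K/4+1\le K$. A direct volume argument with variance $1/M$ would start from a potential of order $M$. The saving in time comes from the ratio of these two quantities.

**Lemma 3.6** *In a valid state, the maximiser $\nu^*$ of $F$ satisfies $\Phi\ge\frac K2\|\nu^*-w^*_\perp\|^2$. In particular $\Phi\ge0$.*

**Proof**: Let $S=\{z:|z\cdot x|<\gamma\text{ for all training points }x\}$. This set is symmetric, and $w^*+S\subseteq Q$. A union bound gives
$$\mathcal N(0,M^{-1}I)(S)\ge1-4me^{-\ell}=1/2.$$
Let $\Sigma=M^{-1}I+K^{-1}\Pi_V$. The density of $\mathcal N(0,\Sigma)$ is everywhere at least $(1+M/K)^{-\dim V/2}$ times that of $\mathcal N(0,M^{-1}I)$. By (3) this factor is at least $e^{-\Lambda\dim V}$.

The mean of $\Gamma_{w^*_\perp}$ differs from $w^*$ by $\delta=(w^*-c)_V$. Pairing $z$ with $-z$ in $S$, and using $\cosh\ge1$, we obtain
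$$\Gamma_{w^*_\perp}(Q)\ge e^{-\delta^\top\Sigma^{-1}\delta/2}\,\mathcal N(0,\Sigma)(S)\ge\tfrac12\,e^{-K\|\delta\|^2/2-\Lambda\dim V}.$$
Hence $F(w^*_\perp)\ge-\frac K2\|w^*-c\|^2-\Lambda\dim V-1$, and so $\Phi\ge F(\nu^*)-F(w^*_\perp)$. Strong concavity completes the proof. ∎

**Definition 3.7** *Let $\nu\in V^\perp$ satisfy $\|\nabla F(\nu)\|\le\sqrt K$. We allow two moves.*

- *To widen along a unit vector $v\in V^\perp$, replace $c$ by $c-\frac12(v\cdot\nu)v$ and $V$ by $V+\mathbb Rv$.*
- *To commit to a point $x$, given $y\in V^\perp$ with $\|y-\nabla F^x(\nu)\|\le\sqrt K$, replace $Q$ by $Q^x$ and $c$ by $c-y/K$.*

Widening always preserves validity. Committing preserves it when $x$ is clean, and so involves a guess.

**Lemma 3.8** *In a valid state, widening along any unit vector $v\in V^\perp$ changes $\Phi$ by at most*
$$2\Lambda-\frac K4\big(v\cdot(w^*-\nu)\big)^2.$$
*Committing to a clean $x$ with $\rho_\nu\{w\cdot x>0\}=e^{-\lambda}$ changes $\Phi$ by at most*
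$$-\lambda+y\cdot(w^*-\nu)+\tfrac12 .$$

**Proof**: Replacing $c$ by $c-z$, where $z\in V^\perp$, adds exactly $Kz\cdot(w^*-\nu')$ to $F(\nu')+\frac K2\|w^*-c\|^2$ for every $\nu'\in V^\perp$. By strong concavity,
$$\max_{\nu'}\big[F(\nu')+Kz\cdot(w^*-\nu')\big]\le F(\nu)+Kz\cdot(w^*-\nu)+\frac{\|\nabla F(\nu)-Kz\|^2}{2K}.\tag{5}$$
For a commitment, apply (5) to $F^x$ with $z=y/K$. The last term is at most $1/2$, and $F^x(\nu)\le\max F-\lambda$. This proves the second claim.

For a widening put $a=v\cdot w^*$ and $b=v\cdot\nu$. First move $c$, taking $z=bv/2$ in (5). The potential changes by at most
$$\frac{Kb(a-b)}2+1+\frac{Kb^2}4=1+\frac{Ka^2}4-\frac{K(a-b)^2}4.\tag{6}$$
Next enlarge $V$ with $c$ fixed. Let $F$ and $F'$ be the functions just before and after this step. For $\nu'$ orthogonal to $V+\mathbb Rv$, the new Gaussian is the mixture of the old Gaussians $\Gamma_{\nu'+sv}$ over $s\sim\mathcal N(c\cdot v,1/K)$. Therefore
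$$e^{F'(\nu')}=\sqrt{\frac K{2\pi}}\int e^{F(\nu'+sv)}\,ds\le e^{\max F},$$
because $F(\mu)\le\max F-\frac K2\|\mu-\nu^*\|^2$ for the maximiser $\nu^*$ of $F$. Thus the first term of $\Phi$ does not increase. The third term falls by $Ka^2/4$ and the fourth rises by $\Lambda$. Adding (6) and using $\Lambda\ge1$ gives the first claim. ∎

We can now prove the dichotomy.

**Lemma 3.9** *In a valid state let $x$ be clean, let $\nu$ and $y$ be as in Definition 3.7, and suppose that $\rho_\nu\{w\cdot x>0\}=e^{-\lambda}$ with $\lambda\ge L$. Then $\|y\|\le2\sqrt{M\lambda}$, and the following hold.*

1. *If $y\cdot(w^*-\nu)\le\lambda/2$, committing to $x$ lowers $\Phi$ by at least $\lambda/4$.*
2. *Otherwise, widening along $y/\|y\|$ changes $\Phi$ by at most $2\Lambda-31\Lambda/\alpha$.*

**Proof**: Lemma 3.5 and (3) give $\|y\|\le2\sqrt K+\sqrt{2M\lambda}\le2\sqrt{M\lambda}$. In the first case Lemma 3.8 gives a decrease of at least $\lambda/2-1/2\ge\lambda/4$. In the second case $v=y/\|y\|$ satisfies
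$$\frac K4\big(v\cdot(w^*-\nu)\big)^2\ge\frac K4\cdot\frac{\lambda}{16M}\ge\frac{KL}{64M}\ge\frac{31\Lambda}\alpha,$$
and Lemma 3.8 applies again. ∎

## 4 The WideCover Algorithm

A list $W$ of weight vectors classifies $x$ as positive if $w\cdot x>0$ for some $w\in W$. Otherwise we say that $W$ *misses* $x$. Set
$$T=\lceil K/\Lambda\rceil,\qquad r=12\Lambda T/L,\qquad N=\lceil e^L\ln(1000Tm)\rceil .$$
By (3) we have $K\le\Lambda T\le2K$.

The algorithm is shown in Figure 1. It enumerates the possible sets of rounds in which to commit. Every step of every round has its own segment of the random tape. The numerical steps (a), (b) and (d) are cut off after a fixed number of operations, polynomial in $D$, $m$ and $1/\gamma$. A step that is cut off returns the zero vector or the empty list.

> **Algorithm Cover$(J)$**
>
> 1. Set $Q=\{w:w\cdot x\le0\text{ for all negative points }x\}$, $V=\{0\}$ and $c=0$.
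> 2. For $t=1,\dots,T$:
>    - (a) find $\nu\in V^\perp$ with $\|\nabla F(\nu)\|\le\sqrt K$;
>    - (b) draw $N$ vectors from $\rho_\nu$, discard any outside $Q$, and call the list $W_t$;
>    - (c) choose $x$ uniformly among the positive points missed by $W_t$, stopping if there are none;
>    - (d) find $y\in V^\perp$ with $\|y-\nabla F^x(\nu)\|\le\sqrt K$;
>    - (e) if $t\in J$, commit to $x$; otherwise widen along $y/\|y\|$, doing nothing if $y=0$.
>
> **Algorithm WideCover**
>
> 1. Run Cover$(J)$ for every $J\subseteq\{1,\dots,T\}$ with $|J|\le r$, always with the same random tape.
> 2. Of all the lists $W_t$ produced, output one that misses the fewest positive points.

Figure 1: The Cover and WideCover algorithms.

**Theorem 4.1** *Take a training set as in Section 3, with $B$ positive points that are not clean, and assume (2). WideCover outputs at most $N$ vectors, each satisfying $w\cdot x\le0$ on all negative points. With probability at least $0.98$ they miss at most $(1+\alpha)B$ positive points. The running time is*
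$$\mathrm{poly}(D,m,1/\gamma)\cdot\exp O\!\left(\frac{\ell\,\ln^2\ell}{\alpha\gamma^2L^2}\right).$$

**Proof**: The claim about negative points holds by construction. The number of sets $J$ is at most $(eT/r)^r\le\ell^r$, and $r\le24K/L=O(\ell\Lambda/\alpha\gamma^2L^2)$. Since $e^L\le8m$ and $1/\alpha\le\ell$, both $N$ and $T$ are polynomial. This gives the running time.

*The guided run.* Consider a run on the same tape in which a guide who knows $w^*$ makes the decision in step (e). The guide commits if $x$ is clean and $y\cdot(w^*-\nu)\le\lambda/2$, where $e^{-\lambda}=\rho_\nu\{w\cdot x>0\}$. Otherwise the guide widens. The run stops as soon as some $W_t$ misses at most $(1+\alpha)B$ positive points. All its states are valid.

We say that a *fault* occurs in any of the following cases:

- step (a) does not achieve its tolerance;
- $W_t$ misses a positive point $x$ with $\rho_\nu\{w\cdot x>0\}\ge e^{-L}$;
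- step (d) does not achieve its tolerance for a clean $x$.

Nothing is required of step (d) when $x$ is not clean, since Lemma 3.8 allows any direction of widening.

Suppose that no fault has occurred so far. Let $k_1$ be the number of commitments, and $k_2$ the number of widenings made with a clean $x$. Lemmas 3.6, 3.8 and 3.9 give
$$0\le\Phi\le K+2\Lambda T-\frac L4k_1-\frac{31\Lambda}{\alpha}k_2 .\tag{7}$$
As $K\le\Lambda T$, it follows that
$$k_1\le r\le0.06\,\alpha T,\qquad k_2\le0.1\,\alpha T.\tag{8}$$

*Faults are unlikely.* Before the first fault, (7) gives $\Phi\le6K$. Lemma 3.6 then gives $\|\nu^*\|\le1+\sqrt{12}$. A vector found in step (a) is within $K^{-1/2}$ of $\nu^*$, so it has norm at most $5$, and a widening moves $c$ by at most $5/2$. At a commitment $\lambda/4\le\Phi\le6K$, so $c$ moves by at most $2\sqrt{M\lambda}/K\le10\sqrt\ell$. Thus $\|c\|$ stays polynomially bounded.

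Both $Q$ and, for clean $x$, $Q^x$ contain the open ball of radius $\gamma$ about $w^*$. Theorem 2.3(2) therefore samples $\rho_\nu$ and $\rho^x_\nu$ in polynomial time for all bounded $\nu$. We take its error so small that the draws in any one step can be coupled with exact draws, except with probability $1/(1000T)$.

By (4) and strong concavity, $\mathrm{Cov}(w_\perp)\preceq M^{-1}I$ under both laws. Sample means and Chebyshev's inequality therefore give $\nabla F$ and $\nabla F^x$ to any inverse polynomial accuracy, with any inverse polynomial failure probability. This implements step (d).

The Hessian of $F$ lies between $-(M+K)I$ and $-KI$. An exact gradient ascent step of size $1/(M+K)$ contracts the distance to $\nu^*$ by a factor at most $M/(M+K)\le\ell/(\ell+1)$. Starting from zero, polynomially many steps with estimated gradients stay bounded and implement step (a).

Finally, $N$ exact draws miss some positive point of probability at least $e^{-L}$ with probability at most $m\exp(-Ne^{-L})\le1/(1000T)$. We can thus choose the cutoff so that each of the three faults has probability at most $1/(300T)$ per round. The guided run has no fault with probability at least $0.99$.

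*The guided run stops.* Until it stops, more than $(1+\alpha)B$ positive points are missed in each round, and at most $B$ of them are not clean. Conditionally on the past, the chosen $x$ is clean with probability at least $\alpha/(1+\alpha)\ge\alpha/2$. By the Chernoff bound, the probability of completing all $T$ rounds with fewer than $\alpha T/4$ clean choices is at most $e^{-\alpha T/16}\le e^{-250}$.

In the absence of faults, (8) allows at most $0.16\,\alpha T$ clean choices. With probability at least $0.98$, therefore, the guided run stops after at most $r$ commitments. If $J$ is the set of rounds in which it committed, Cover$(J)$ produces the same lists up to that point. The output of WideCover is at least as good as the last of them. ∎

It remains to pass from the training set to the distributions. The output is a very large union, but it depends on only a few positive examples.

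**Proof of Theorem 3.1**: Constants may depend on $\alpha$ and $\kappa$. Draw $m=\lfloor1/(100\eta)\rfloor$ negative examples and $n=\lceil C'\gamma^{-2}\epsilon^{-2}\ln(2/\gamma\epsilon)\rceil$ positive examples, and put $L=\frac\kappa2\ln(1/\eta)$. We first choose $C'$ large, and then $C$ large enough that $n\le m$ and (2) hold.

Fix a hyperplane $f=w\cdot x-\theta$ with $\mathrm{FP}_\gamma(f)\le\eta$ and $\mathrm{FN}_\gamma(f)\le\mathrm{OPT}(\gamma,\eta)+\epsilon/8$. With probability at least $0.99$ it has no margin error on the negative sample. By Hoeffding's inequality, with probability at least $0.99$ it has at most $(\mathrm{OPT}(\gamma,\eta)+\epsilon/4)n$ margin errors on the positive sample.

Map $x$ to $(x,1)/\sqrt2$ and $f$ to $(w,-\theta)/\sqrt2$. Apply the projection of Theorem 2.3(3), with $D=O(\ell/\gamma^2)$, and divide all vectors by $\sqrt2$. With probability at least $0.99$ all the resulting norms are at most $1$, and every example that had margin $\gamma$ now has margin at least $\gamma/8$.

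Run WideCover with margin $\gamma/8$, so that $T=O(\gamma^{-2})$. The map on examples is affine, so its output defines a union of halfspaces $h$ in $\mathbb R^d$. Theorem 4.1 gives the time bound (1).

For false positives, condition on the projection and apply Theorem 2.3(4). With probability at least $0.99$,
$$\mathrm{FP}(h)=O\!\left(\frac{ND\ln m}{m}\right)=O\!\left(\frac{\eta^{1-\kappa/2}\ln^3(1/\eta)}{\gamma^2}\right).$$
This is at most $\eta^{1-\kappa}$ when $C$ is large enough.

For false negatives, condition on the projection, the negative sample and the tape. Each list $W_t$ is then determined by the positive examples chosen in earlier rounds and the moves made with them. There are at most $(2n)^T$ possible sequences of indices and moves. For each fixed sequence, at least $n-T\ge n/2$ positive examples are independent of the resulting list.

By Hoeffding's inequality and a union bound, except with probability $(2n)^Te^{-n\epsilon^2/16}$, every such list has
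$$\mathrm{FN}\le\frac{\text{number of positive examples missed}}{n}+\frac{2T}n+\frac\epsilon4 .$$
For large $C'$ the exceptional probability is at most $0.01$ and $2T/n\le\epsilon/4$. Theorem 4.1 now gives
$$\mathrm{FN}(h)\le(1+\alpha)\big(\mathrm{OPT}(\gamma,\eta)+\epsilon/4\big)+\epsilon/2\le(1+\alpha)\mathrm{OPT}(\gamma,\eta)+\epsilon .$$
The failure probabilities sum to less than $0.1$. ∎

## 5 Lower Bounds

This section uses two standard constructions to answer two questions:

(i) whether the majority sample could also reduce the order of the minority sample;

(ii) whether surplus minority examples could give the same saving in time.

**Proposition 5.1** *Let $k=\lfloor1/(4\gamma^2)\rfloor\ge1$ and $d>k$. For any learner using $n$ positive and $m$ negative examples, there is a problem in $\mathbb R^d$ with $\mathrm{OPT}(\gamma,0)=0$ on which*
$$\mathbb E[\mathrm{FN}(h)+\mathrm{FP}(h)]\ge1-\frac nk-\frac m{d-k}.$$

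**Proof**: We may assume $n<k$ and $m<d-k$. Choose $k$ standard basis vectors at random. Let $P_+$ be uniform on them and $P_-$ uniform on the others. Their normalised sum, with threshold $1/(2\sqrt k)$, has margin at least $\gamma$.

Given the sample, the labels of the unseen basis vectors are exchangeable. If $h$ accepts a fraction $\phi$ of these vectors, its conditional expected errors are at least $(1-n/k)(1-\phi)$ and $(1-m/(d-k))\phi$. Add these bounds and average. ∎

For fixed small $\epsilon$, the minority sample of Theorem 3.1 is therefore within a logarithmic factor of the best dimension-free bound.

For (ii), a *statistical query* of tolerance $\tau$ to $P_-$ names a function $\varphi$ with values in $[-1,1]$, and receives $\mathbb E_{P_-}\varphi$ to within $\tau$. It models an estimate from about $\tau^{-2}$ examples. The next argument follows Feldman, Perkins and Vempala [8].

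**Proposition 5.2** *Let $1\le s\le d$ be integers, let $\gamma=(sd)^{-1/2}$, and suppose that $\tau^{2/s}d\ge2es$. There are a fixed $P_+$ and a family of distributions $P_-$, all with $\mathrm{OPT}(\gamma,0)\le1-2^{-s}$, with the following property. Take any algorithm that knows $P_+$ and sees $P_-$ only through $q$ queries of tolerance $\tau$. For some member of the family and some legal answers, it achieves $\mathrm{FN}(h)+\mathrm{FP}(h)<1-\tau$ with probability at most*
$$(q+1)\exp\left(-\frac{\tau^{2/s}d}{2e}\right).$$

**Proof**: Let $P_+$ be uniform on vectors with exactly $s$ nonzero entries, each equal to $\pm1/\sqrt s$. For $a\in\{-1,1\}^d$ put $\chi_a(x)=\prod_{i:x_i\ne0}a_i\,\mathrm{sgn}(x_i)$, and let $P_-$ have density $1-\chi_a$ with respect to $P_+$.

Every negative point disagrees in sign with $a$ in some coordinate of its support. Hence the hyperplane $a\cdot x/\sqrt d-(s-1)\gamma$ is at most $-\gamma$ on all negative points. It equals $\gamma$ on a fraction $2^{-s}$ of the positive points.

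For a fixed query, $g(a)=\mathbb E_{P_+}\varphi-\mathbb E_{P_-}\varphi=\mathbb E_{P_+}[\varphi\chi_a]$ is a multilinear polynomial of degree $s$ in $a$. Its $\binom ds$ coefficients each have size at most $\binom ds^{-1}$, so $\|g\|_2\le(s/d)^{s/2}$. For uniform $a$ and $t\ge(2e)^{s/2}$, we have $\Pr\{|g|>t\|g\|_2\}\le\exp(-st^{2/s}/2e)$ by [15, Theorem 9.23]. Taking $t=\tau(d/s)^{s/2}$ gives
$$\Pr\{|g|>\tau\}\le\exp(-\tau^{2/s}d/2e).$$

Fix the algorithm's random choices and answer every query by $\mathbb E_{P_+}\varphi$. The queries and the output then do not depend on $a$. Apply the last bound to the $q$ queries and to the indicator of $\{h=1\}$. Outside the union of these events, the answers are legal and $\mathrm{FN}(h)+\mathrm{FP}(h)\ge1-\tau$. Averaging over $a$ and the random choices completes the proof. ∎

Fix any $j>0$, take $\tau=\gamma^j$, and let $s$ be a large constant. As $\gamma\to0$, meeting the guarantee of Corollary 3.2 with $\alpha=\epsilon=2^{-s-3}$ requires $\exp\Omega(\gamma^{-2+2j/s})$ queries, even when the minority distribution is known exactly. In this model, polynomial precision on the majority leaves the exponent essentially at $1/\gamma^2$.

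## 6 Discussion

The results give the two parts of an imbalanced sample different roles. The minority pays the statistical price, of order $1/\gamma^2$, that the fat-shattering dimension predicts. A nearly clean majority can then pay for much of the search. This requires no distributional assumption beyond the margin errors of the comparison hyperplane, and the exponent does not depend on the dimension.

The guarantee has limits. The output is a large union of halfspaces, and its false positive rate is $\eta^{1-\kappa}$ rather than $\eta$. The exponent in Theorem 4.1 grows as $1/\alpha$. The constants are large, and we make no claim about practical performance. Proposition 5.2 is not a matching lower bound, and WideCover is not presented as a statistical query algorithm.

Two questions remain open. The first is whether the time $e^{\tilde O(1/\sqrt\gamma)}$ of the polynomial method can be reached with a polynomial minority sample. The second is whether widening has an analogue for the voting margins used by ThetaBoost [12].

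## References

[1] R. Arriaga and S. Vempala, An algorithmic theory of learning: robust concepts and random projection, *Machine Learning*, **63**, 161–182, 2006.

[2] M.-F. Balcan, A. Blum and S. Vempala, Kernels as features, *Machine Learning*, **65**, 79–94, 2006.

[3] S. Ben-David and H. U. Simon, Efficient learning of linear perceptrons, in *Proceedings of NIPS*, 2000.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *Journal of the ACM*, **36**, 929–965, 1989.

[5] N. Chatterji, S. Haque and T. Hashimoto, Undersampling is a minimax optimal robustness intervention in nonparametric classification, arXiv:2205.13094, 2022.

[6] C. Cortes, A. Mao, M. Mohri and Y. Zhong, Balancing the scales, in *Proceedings of ICML*, 2025.

[7] I. Diakonikolas, D. Kane and P. Manurangsi, Nearly tight bounds for robust proper learning of halfspaces with a margin, in *Proceedings of NeurIPS*, 2019.

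[8] V. Feldman, W. Perkins and S. Vempala, On the complexity of random satisfiability problems with planted solutions, *SIAM Journal on Computing*, **47**, 1294–1338, 2018.

[9] D. Helmbold, N. Littlestone and P. Long, Apple tasting, *Information and Computation*, **161**, 85–139, 2000.

[10] A. Kalai, V. Kanade and Y. Mansour, Reliable agnostic learning, *Journal of Computer and System Sciences*, **78**, 1481–1495, 2012.

[11] V. Kanade and J. Thaler, Distribution-independent reliable learning, in *Proceedings of COLT*, 2014.

[12] G. Karakoulas and J. Shawe-Taylor, Optimizing classifiers for imbalanced training sets, in *Proceedings of NIPS*, 1998.

[13] A. Klivans and R. Servedio, Learning intersections of halfspaces with a margin, *Journal of Computer and System Sciences*, **74**, 35–48, 2008.

[14] L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures and Algorithms*, **30**, 307–358, 2007.

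[15] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[16] S. Patel and S. Vempala, Tight bounds for learning polyhedra with a margin, arXiv:2604.14614, 2026.

[17] A. Prékopa, On logarithmic concave measures and functions, *Acta Scientiarum Mathematicarum*, **34**, 335–343, 1973.

[18] S. Shalev-Shwartz, O. Shamir and E. Tromer, Using more data to speed-up training time, arXiv:1106.1216, 2011.
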